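# Short Proofs of Corrected Secrecy Theorems for Recursive Estimation Over Markov Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Jia and He claim that their innovation code achieves secrecy: the legitimate user's error covariance stays bounded, while one missed packet sends the eavesdropper's mean error to infinity. Both statements are false as printed. We give short, self-contained proofs of corrected versions.

Consider an eavesdropper that runs the scheme's decoder and filter and intercepts with probability bounded away from zero. Its mean error is either identically zero or geometrically large at one of every two consecutive times. One linear condition on its guess for the missed packet decides which. In the second case the norm tends to infinity if the mean gain converges and no plant eigenvalue has modulus equal to the encoding weight.

For the user we assume a distortion rate below one. The original channel condition then gives boundedness when the output matrix has full column rank, and a Riccati threshold on the loss probability gives it in general.

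## 1 Introduction

Packet loss can protect a remote estimator from eavesdropping. In the state-secrecy codes of Tsiamis et al. (2017), each packet is encoded relative to the last one acknowledged. An eavesdropper therefore loses its reference at a *critical event*, when the user receives a packet and the eavesdropper does not. Huang, Jia and He (2025), cited below as HJH, apply this idea to randomly quantized innovations sent over a Markov fading channel (MFC). Huang, Liu and He (2025) study a multi-sensor version.

The main result of HJH is the secrecy of this scheme. Their Theorem 2 treats the user, building on Sinopoli et al. (2004) and Quevedo et al. (2013). Their Theorem 3 treats the eavesdropper. Its proof first handles uninterrupted interception, by a contradiction argument credited to Zou et al. (2023), and then compares σ-algebras to reach other interception patterns. It uses two propositions and two lemmas.

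Neither theorem can be proved at its printed strength, because both have counterexamples. This paper proves corrected statements by shorter arguments.

1. **The eavesdropper (Theorem 2).** We write the gain as a positive definite matrix times $C^\top R^{-1}$. Positivity survives averaging over the channel, so one scalar product treats all interception patterns. No worst-case reduction or upper covariance bound is needed. A nonzero initial bias, which HJH take for granted, turns out to be necessary.

2. **The user (Theorem 1).** The correlation between quantization error and measurement noise, which HJH estimate with an auxiliary parameter, is exactly zero. One linear matrix inequality then gives their bound for $C$ of full column rank, and a corrected bound for general $C$. Any distortion rate below one is allowed.

3. **Limits of the claims (Theorem 3 and Section 5).** If interception remains uncertain at every step, the decoding eavesdropper's mean-square error diverges even without bias. Two examples show where the printed statements fail.

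Sections 2 and 3 describe the problem and the scheme. Section 4 contains the proofs, Section 5 the counterexamples, and Section 6 the conclusions.

*Notations:* Symmetric matrices are compared in the semidefinite order. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $X^\dagger$ is the pseudoinverse.

## 2 Problem Statement

### 2.1 System and Channel Models

The plant is
$$x_{k+1}=Ax_k+w_{k+1},\qquad y_k=Cx_k+v_k, \tag{1}$$
with $x_k\in\mathbb R^{d_x}$. The variables $x_0\sim\mathcal N(\bar x_0,\bar P_0)$, $w_k\sim\mathcal N(0,Q)$ and $v_k\sim\mathcal N(0,R)$ are independent, with $Q\ge0$ and $R>0$. The pair $(A,C)$ is observable and $(A,Q^{1/2})$ is controllable.

The outcomes $\gamma_k,\gamma_k^e\in\{0,1\}$ indicate reception by the user and by the eavesdropper. A lost packet is read as $0$. The channels are independent of the plant and of the quantizer's randomization. We write $\mathcal H$ for the σ-algebra of all channel outcomes.

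An MFC has a finite ergodic state chain with transition probabilities $p_{nj}$. Given the states, packets are lost independently, with probability $\mu_j$ in state $j$. For the user's channel put
$$\bar\mu=\max_n\sum_j p_{nj}\mu_j .$$
For $k\ge1$, the conditional probability of $\gamma_k=0$ given that channel's past is at most $\bar\mu$.

### 2.2 The Secrecy Claims

For $X\ge0$ define
$$\varphi_R(X)=X-XC^\top(CXC^\top+R)^{-1}CX .$$
Completing the square gives, for every $L$,
$$\varphi_R(X)\le (I-LC)X(I-LC)^\top+LRL^\top, \tag{2}$$
with equality at $L=XC^\top(CXC^\top+R)^{-1}$. Hence $\varphi_R$ is monotone and $0\le\varphi_R(X)\le X$. Set
$$g_\lambda(X)=A[(1-\lambda)X+\lambda\varphi_R(X)]A^\top+Q,$$
$$\bar\lambda=\inf\{\lambda\in[0,1]:X>g_\lambda(X)\text{ for some }X\ge0\}.$$

The claims of HJH involve a scale $s$ and a distortion rate $\delta_N$, both defined in Section 3.

* **(B), their Theorem 2.** Let $A$ be unstable and $\bar\mu\|A\|^2<1$. If $\delta_N+s\eta+\delta_N/(s\eta)\in[0,1-\bar\lambda)$ for some $\eta>0$, then the user's expected error covariance is exponentially bounded.
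* **(D), their Theorem 3.** If a critical event occurs at some time $k_0$ with probability one, then $\|\mathbb E[x_k-\hat x^e_{k|k}]\|\to\infty$.

HJH initially define $\hat x^e_{k|k}$ as a conditional expectation of $x_k$. For that estimator the mean in (D) is zero, by the tower property. Their proof instead analyses an eavesdropper that runs the scheme's recursive decoder and filter, and we study the same eavesdropper.

## 3 Privacy-Preserving State Estimation

### 3.1 Encoder and Decoders

Fix $a>1$, $s\ne0$ and $\delta>0$. Let $t_k$ be the last time before $k$ at which the user received a packet. Terms indexed by $t_k$ are zero if there is no such time. The innovation, packet and decoded innovation are
$$\varepsilon_k=y_k-C\hat x_{k|k-1},\qquad z_k=\mathcal Q\Big(\frac{\varepsilon_k-a^{k-t_k}\bar\varepsilon_{t_k}}{s}\Big),\qquad \bar\varepsilon_k=sz_k+a^{k-t_k}\bar\varepsilon_{t_k}. \tag{3}$$
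The quantizer $\mathcal Q$ rounds each coordinate independently to one of its two neighbours in $\delta\mathbb Z$, with the probabilities that preserve its mean. If $e_k$ is the rounding error, then
$$\bar\varepsilon_k=\varepsilon_k+se_k,\qquad \operatorname{Cov}[se_k\mid\mathcal H]\le\sigma^2I,\qquad \sigma^2=s^2\delta^2/4 .$$

The eavesdropper knows the times $t_k$ and applies the same decoder to its own channel output. At the critical time $k_0$, where $\gamma_{k_0}=1$ and $\gamma^e_{k_0}=0$, it may substitute a guess $\xi$ for the missing $sz_{k_0}$:
$$\bar\varepsilon^e_k=\gamma^e_k\,sz_k+\mathbf 1_{\{k=k_0\}}\,\xi+a^{k-t_k}\bar\varepsilon^e_{t_k}. \tag{4}$$
We assume that $\mathbb E[\xi\mid\mathcal H]$ is a fixed vector $b$, called the *bias*. The plain decoder has $\xi=0$.

### 3.2 Filters

Write $P_k=P_{k|k-1}$, $S_k=CP_kC^\top+R$ and $K_k=P_kC^\top S_k^{-1}$. Starting from $\hat x_{0|-1}=\bar x_0$ and $P_0=\bar P_0$, the filter of HJH is
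$$
\begin{aligned}
\hat x_{k|k}&=\hat x_{k|k-1}+\gamma_kK_k\bar\varepsilon_k, & \hat x_{k+1|k}&=A\hat x_{k|k},\\
P_{k|k}&=P_k-\gamma_kK_k(S_k-D_k)K_k^\top, & P_{k+1}&=AP_{k|k}A^\top+Q .
\end{aligned}\tag{5}
$$
Here $D_k=\operatorname{Cov}[se_k\mid\mathcal H]$ is their matrix $s^2R_e$. We also allow any larger $D_k\le\sigma^2I$ determined by $\gamma_0,\dots,\gamma_{k-1}$.

A *distortion rate* is a number $\delta_N\ge0$ with $D_k\le\delta_NS_k$ for all $k$. The value $\sigma^2/\lambda_{\min}(R)$ always qualifies.

The eavesdropper runs (5) with $\gamma^e_k$, $\bar\varepsilon^e_k$ and any $D^e_k\ge0$ determined by the outcomes up to time $k$. Its variables carry a superscript $e$. We write $\tilde x=x-\hat x$ for errors, and $\Sigma_{k|k}=\mathbb E[\tilde x_{k|k}\tilde x_{k|k}^\top\mid\mathcal H]$ for the user's actual error covariance.

**Lemma 1.** *Given $\mathcal H$, the vectors $\tilde x_{k|k}$, $\bar\varepsilon_k$ and $z_k$ have mean zero. Moreover $\Sigma_{k|k}\le P_{k|k}$, with equality if every $D_k$ is the exact covariance.*

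**Proof.** Condition on $\mathcal H$, which fixes the gains. The error $e_k$ has mean zero given all plant variables and all earlier roundings. It is therefore uncorrelated with $\tilde x_{k|k-1}$ and $v_k$. By induction, the three terms of
$$\tilde x_{k|k}=(I-\gamma_kK_kC)\tilde x_{k|k-1}-\gamma_kK_kv_k-\gamma_kK_kse_k$$
are centred and uncorrelated. So $\bar\varepsilon_k=C\tilde x_{k|k-1}+v_k+se_k$ is centred, and by (3) so is $z_k$.

By the equality case of (2),
$$P_{k|k}=(I-\gamma_kK_kC)P_k(I-\gamma_kK_kC)^\top+\gamma_kK_k(R+D_k)K_k^\top .$$
The actual covariance obeys the same recursion, with the same gains and with $\operatorname{Cov}[se_k\mid\mathcal H]$ in place of $D_k$. Induction completes the proof. ∎

This orthogonality is a standard property of dithered quantization (Lipshitz et al., 1992). It requires no Gaussian approximation.

## 4 Performance Analysis

### 4.1 Performance of the Legitimate User

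**Theorem 1.** *Let the user's channel be an MFC, and let $\delta_N<1$. Suppose that either*

*(a) $C$ has full column rank and $\bar\mu\|A\|^2<1$, or*

*(b) $\bar\mu<1-\bar\lambda$.*

*Then there are $\alpha\in[0,1)$ and $\mathcal U\ge0$ such that, with $\beta=\bar\mu\operatorname{tr}Q+\mathcal U$,*
$$\mathbb E\operatorname{tr}\Sigma_{k|k}\le\alpha^k\operatorname{tr}\bar P_0+\beta\,\frac{1-\alpha^k}{1-\alpha}\qquad(k\ge0). \tag{6}$$
*In case (a) one can take $\alpha=\bar\mu\|A\|^2$.*

**Proof.** Put $R'=R+\sigma^2I/(1-\delta_N)$. For $0\le t\le\delta_N$ we have $1-t\ge(1+t/(1-\delta_N))^{-1}$. Applying this to the eigenvalues of $S_k^{-1/2}D_kS_k^{-1/2}$ gives
$$S_k^{-1}(S_k-D_k)S_k^{-1}\ge\Big(S_k+\frac{D_k}{1-\delta_N}\Big)^{-1}\ge(CP_kC^\top+R')^{-1}.$$
Thus a reception yields $P_{k|k}\le\varphi_{R'}(P_k)\le P_k$, while a loss yields $P_{k|k}=P_k$.

For $k\ge1$, the matrix $P_k$ is determined by the channel's past, and a loss has conditional probability at most $\bar\mu$. By (2), for every fixed $L$ and $F=I-LC$,
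$$\mathbb EP_{k|k}\le\bar\mu\,\mathbb EP_k+(1-\bar\mu)F(\mathbb EP_k)F^\top+LR'L^\top . \tag{7}$$

(a) Take $L=C^\dagger$, so that $F=0$, and let $\mathcal U=\operatorname{tr}(LR'L^\top)$. Then (7) gives
$$\mathbb E\operatorname{tr}P_{k|k}\le\bar\mu\|A\|^2\,\mathbb E\operatorname{tr}P_{k-1|k-1}+\beta .$$
Iterate from $P_{0|0}\le\bar P_0$ and apply Lemma 1.

(b) Since $g_\lambda$ is nonincreasing in $\lambda$, some $X>0$ satisfies $X>g_{1-\bar\mu}(X)$. Take the $L$ that gives equality in (2) at $X$. The order-preserving linear map
$$\mathcal T(Y)=A[\bar\mu Y+(1-\bar\mu)FYF^\top]A^\top$$
satisfies $\mathcal T(X)\le g_{1-\bar\mu}(X)\le\alpha X$ for some $\alpha\in[0,1)$. By (7), $\mathbb EP_{k+1}\le\mathcal T(\mathbb EP_k)+N$, where $N=ALR'L^\top A^\top+Q$.

Choose $c$ with $\mathbb EP_1\le cX$ and $N\le(1-\alpha)cX$. Induction gives $\mathbb EP_k\le cX$ for all $k\ge1$. Since $\Sigma_{k|k}\le P_k$, (6) holds with $\mathcal U=c\operatorname{tr}X$. ∎

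**Remark 1.** Inequality (6) is the bound in (B), indexed as in the last display of its proof in HJH. The fixed-gain comparison is due to Sinopoli et al. (2004). Without quantization, case (a) is Corollary 1 of Quevedo et al. (2013), which includes the rank assumption omitted from (B).

### 4.2 Performance of the Eavesdropper

We first factor the gain. The lower bound in the next lemma is a classical consequence of controllability (cf. Jazwinski, 1970).

**Lemma 2.** *We have $K^e_k=\Pi_kC^\top R^{-1}$, where $\Pi_k=\varphi_R(P^e_k)$. There is $\kappa>0$, depending only on $(A,C,Q,R)$, such that $\Pi_k\ge\kappa I$ for all $k\ge d_x$ and all channel outcomes.*

**Proof.** The factorization is the identity $\varphi_R(X)C^\top=XC^\top(CXC^\top+R)^{-1}R$.

Let $X_0=0$ and $X_{j+1}=A\varphi_R(X_j)A^\top+Q$. Either outcome gives $P^e_{k|k}\ge\varphi_R(P^e_k)$, so monotonicity yields $P^e_k\ge X_j$ whenever $k\ge j$. The matrix
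$$\varphi_R(X)=X^{1/2}(I+X^{1/2}C^\top R^{-1}CX^{1/2})^{-1}X^{1/2}$$
has the same range as $X$. Hence $\operatorname{range}X_j=\sum_{i<j}A^i\operatorname{range}Q$, and controllability gives $X_{d_x}>0$. Take $\kappa=\lambda_{\min}(\varphi_R(X_{d_x}))$. ∎

The next theorem is the corrected form of (D). It allows any channel law, including an MFC conditioned on the critical event and any prescribed interception pattern.

**Theorem 2.** *Suppose that a critical event occurs at $k_0$ with probability one, and that the eavesdropper uses (4)–(5). Put*
$$m_k=\mathbb E\tilde x^e_{k|k},\qquad h=C^\top R^{-1}b,\qquad \bar\gamma_k=\operatorname{Prob}\{\gamma^e_k=1\}.$$

*(i) If $h=0$, then $m_k=0$ for all $k$.*

*(ii) For $k>\max\{k_0,d_x\}$,*
$$\|m_k\|+\|A\|\,\|m_{k-1}\|\ge\kappa\,\bar\gamma_k\,\|h\|\,a^{k-k_0}. \tag{8}$$
*In particular, if $h\ne0$ and $\liminf\bar\gamma_k>0$, then $\max\{\|m_{k-1}\|,\|m_k\|\}\to\infty$ geometrically.*

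*(iii) Let $h\ne0$ and $\liminf\bar\gamma_k>0$. If $\mathbb E[\gamma^e_kK^e_k]$ converges and $A$ has no eigenvalue of modulus $a$, then $\liminf a^{-k}\|m_k\|>0$. In particular $\|m_k\|\to\infty$.*

**Proof.** By Lemma 1, every packet has mean zero given $\mathcal H$, whether or not it is intercepted. Also $t_k\ge k_0$ for $k>k_0$. Induction in (4) therefore shows that $\mathbb E[\bar\varepsilon^e_k\mid\mathcal H]$ equals $0$ for $k<k_0$ and $a^{k-k_0}b$ for $k\ge k_0$.

Now take expectations in
$$\tilde x^e_{k|k}=A\tilde x^e_{k-1|k-1}+w_k-\gamma^e_kK^e_k\bar\varepsilon^e_k . \tag{9}$$
We obtain $m_k=0$ for $k\le k_0$ and, by Lemma 2,
$$Am_{k-1}-m_k=a^{k-k_0}\,\mathbb E[\gamma^e_k\Pi_k]\,h\qquad(k>k_0). \tag{10}$$
This proves (i).

For $k\ge d_x$ we have $\mathbb E[\gamma^e_k\Pi_k]\ge\kappa\bar\gamma_kI$. The scalar product of (10) with $h$ gives
$$\|h\|\,\|Am_{k-1}-m_k\|\ge\kappa\bar\gamma_k\|h\|^2a^{k-k_0},$$
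which proves (ii).

For (iii), let $B=A/a$ and $u_k=a^{k_0-k}m_k$. By (10), $u_k=Bu_{k-1}-f+o(1)$, where $f=\lim\mathbb E[\gamma^e_kK^e_k]b$ satisfies $h^\top f>0$. Put $u_*=-(I-B)^{-1}f\ne0$. Then $r_k=u_k-u_*$ obeys $r_k=Br_{k-1}+o(1)$.

The component of $r_k$ in the stable subspace of $B$ tends to zero. In a suitable norm, its unstable component satisfies $|r^u_k|\ge\theta|r^u_{k-1}|-o(1)$ with $\theta>1$, so $|r^u_k|$ tends either to zero or to infinity. Thus $u_k\to u_*$ or $\|u_k\|\to\infty$. In both cases $\liminf\|u_k\|>0$. ∎

**Remark 2.** Part (ii) recovers what the argument of HJH yields, under weaker premises and with a rate.

* Their Proposition 1 asserts without proof that the mean decoding error at time $k_0+1$ is nonzero. This mean is $ab$, so the assertion is $b\ne0$.
* Their Proposition 2 needs $Q>0$, full row rank of $C$, and a bounded innovation covariance. Theorem 2 needs none of these. With full row rank, $h\ne0$ is equivalent to $b\ne0$.
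* Their Lemma 1, from which we take the comparison of two consecutive errors, refutes boundedness. It does not establish a limit, and Example 2 shows that the limit can fail.

For a wiretap MFC, $\bar\gamma_k$ tends to the stationary interception probability, which is positive unless every packet is lost.

Part (i) refutes (D) for the plain decoder $\xi=0$. That decoder still fails in mean square, which is the quantity simulated by HJH. The following supplement is not used in Theorems 1 and 2.

**Theorem 3.** *In the setting of Theorem 2, let $\xi$ be constant, possibly zero, and let $\operatorname{Prob}\{\gamma_{k_0+1}=\gamma^e_{k_0+1}=1\}>0$. Suppose there is $\pi>0$ such that, for every $k>k_0$, each value of $\gamma^e_k$ has probability at least $\pi$ given all earlier outcomes. Then $\liminf a^{-2k}\,\mathbb E\|\tilde x^e_{k|k}\|^2>0$.*

**Proof.** We replace the mean by a weighted mean. Fix outcomes up to time $k_0+1$ that have positive probability and satisfy $\gamma_{k_0+1}=\gamma^e_{k_0+1}=1$. We work on this event $\mathcal E$. Observability gives $C\ne0$, so we can choose $u$ with $\|C^\top R^{-1}u\|=1$.

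Define $d_i=0$ for $i\le k_0$, and
$$d_{k_0+1}=-AK_{k_0}u+\omega_{k_0+1},\qquad d_{i+1}=Ad_i+\omega_{i+1}\quad(i>k_0).$$
By controllability we can choose $\omega_i\in\operatorname{range}Q$, zero outside $k_0<i\le k_0+d_x$, so that $d_i=0$ for $i\ge k_0+d_x$. Put $\nu_i=\mathbf 1_{\{i=k_0\}}u-Cd_i$ and
$$\psi=\sum_i\big(\omega_i^\top Q^\dagger w_i+\nu_i^\top R^{-1}v_i\big),\qquad\langle Y\rangle=\mathbb E[\psi Y\mid\mathcal H].$$
The sum is finite. We have $\langle w_i\rangle=\omega_i$ and $\langle v_i\rangle=\nu_i$, while $\langle\cdot\rangle$ vanishes on $x_0$, on each $e_i$ and on constants.

Induction in (1) and (5) gives $\langle\tilde x_{i|i-1}\rangle=d_i$ and $\langle\bar\varepsilon_i\rangle=\mathbf 1_{\{i=k_0\}}u$. By (3), $\langle sz_i\rangle$ equals $u$ at $k_0$, equals $-au$ at $k_0+1$, and vanishes elsewhere. Only the second of these two packets is intercepted. Hence $\langle\bar\varepsilon^e_k\rangle=-a^{k-k_0}u$ for $k>k_0$, and (9) gives
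$$\langle\tilde x^e_{k|k}\rangle=A\langle\tilde x^e_{k-1|k-1}\rangle+\gamma^e_ka^{k-k_0}K^e_ku\qquad(k>k_0+d_x).$$

Given the earlier outcomes, the two possible values of the right side are at least $\kappa a^{k-k_0}$ apart, by Lemma 2. One of them has norm at least half this distance. The conditional Cauchy–Schwarz inequality now yields
$$\mathbb E[\psi^2]\;\mathbb E\|\tilde x^e_{k|k}\|^2\ge\tfrac14\,\pi\operatorname{Prob}(\mathcal E)\,\kappa^2a^{2(k-k_0)}.\qquad∎$$

The channel assumptions of Theorem 3 hold for independent MFCs whose loss probabilities all lie in $(0,1)$, conditioned on the critical event.

## 5 Counterexamples

**Example 1 (claim (B) is false).** Take
$$A=\begin{bmatrix}0&2\\2&0\end{bmatrix},\qquad C=\begin{bmatrix}1&0\end{bmatrix},\qquad Q=\bar P_0=I,\qquad R=1 .$$
Up to coordinates, $(A,C)$ is the degenerate pair of Mo and Sinopoli (2010); see also Park and Sahai (2013). Let losses be independent with probability $\mu$. Use the exact $D_k$ with $s=1$ and $\delta=0.02$, so that $\delta_N=10^{-4}$ is a distortion rate.

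The matrices $P_k=\operatorname{diag}(p_k,q_k)$ remain diagonal, with $p_{k+1}=4q_k+1$ and $q_{k+1}\ge4(1-\gamma_k)p_k$. Therefore $\mathbb Ep_{k+2}\ge16\mu\,\mathbb Ep_k$. By Lemma 1, $\operatorname{tr}\Sigma_{k|k}\ge q_k$. Hence $\mathbb E\operatorname{tr}\Sigma_{k|k}\to\infty$ whenever $\mu>1/16$.

For $X=\operatorname{diag}(4t+2,t)$ with $t>0$,
$$g_\lambda(X)\le\operatorname{diag}\big(4t+1,\;16(1-\lambda)t+13\big).$$
The right side is less than $X$ if $\lambda>15/16$ and $t$ is large. So $\bar\lambda\le15/16$, and Theorem 1(b) forces equality.

Now take $\mu=1/8$ and $\eta=0.01$. Both hypotheses of (B) hold, since
$$\mu\|A\|^2=\tfrac12<1,\qquad \delta_N+s\eta+\frac{\delta_N}{s\eta}=0.0201<\tfrac1{16}=1-\bar\lambda .$$
Yet the expected covariance diverges. The example also shows that the threshold in Theorem 1(b) cannot be raised in general.

**Example 2 (the limit in (D) can fail despite a bias).** Take the scalar data
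$$A=-2,\quad a=2,\quad C=R=s=\delta=1,\quad Q=0.16,\quad\bar P_0=0.96 .$$
Let the eavesdropper use the variance bound $D^e_k=\sigma^2=1/4$. Let $k_0=0$ and $b\ne0$, and let every later packet be intercepted, which is the worst case of HJH.

Then $P^e_k=4$ and $K^e_k=0.8$ for all $k\ge1$. Equation (10) becomes
$$m_k=-2m_{k-1}-0.8\cdot2^kb,\qquad m_0=0 .$$
So $m_k=-0.8\cdot2^kb$ for odd $k$, and $m_k=0$ for even $k$. Two consecutive times are therefore needed in (8), and the eigenvalue condition cannot be removed from Theorem 2(iii).

## 6 Conclusions

The corrected secrecy statements follow from two linear relations: (7) for the user and (10) for the eavesdropper. The printed versions fail because the user's bound needs a rank assumption or a different channel condition, and because divergence of the mean needs a bias. We have not determined whether convergence of the mean gain can be dropped from Theorem 2(iii) for ergodic channels. The divergence results concern the decoder (4) with the filter (5), and do not assert secrecy against arbitrary estimators.
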